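# One Noisy Scalar per Link Suffices for Prescribed Performance State Estimation on Connected Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Prescribed performance observers let an agent estimate distant agents with unknown dynamics, within error bounds fixed in advance. In existing $k$-hop designs, messages and memory grow with the size of the $k$-hop neighborhood, and link noise accumulates along paths. For every fixed, connected, undirected and delay-free network, and every choice of who estimates whom, we construct a continuous-time observer that sends one bounded scalar in each direction of each link. If the initial errors are at most three quarters of their bounds, the bounds hold at all times. This is true for all locally Lipschitz trajectories, however fast, and all locally Lipschitz link noise below an absolute constant. An agent needs one state per component that it estimates, plus a number proportional to its degree and its own dimension. For constant error bounds, we prove that the first term is necessary, and we bound from below the signal slew rate of every observer. For trajectories up to a chosen design speed, the construction meets this bound within a constant factor for $k$-hop estimation on bounded-degree graphs. It does so within a squared logarithm on every graph when each component is estimated by boundedly many agents. The observer is then applied to concave Signal Temporal Logic tasks that are jointly feasible with a margin.

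**Index Terms**—Multi-agent systems, prescribed performance observers, communication constraints, fundamental limits, Signal Temporal Logic.

## I. Introduction

Teams of robots are often given tasks that couple agents far apart in the communication network. Signal Temporal Logic (STL) [1] expresses such tasks with explicit deadlines. Funnel control [2], [3] and Prescribed Performance Control [4] can enforce a fragment of STL with little knowledge of the dynamics [5]. These controllers need the states of all collaborators, with an accuracy guaranteed at every instant.

Zaccherini, Liu and Dimarogonas [6] provide this information through a $k$-hop Prescribed Performance State Observer (PPSO), later extended to directed switching graphs [7]. The PPSO is an ordinary differential equation. It uses neither a model of the estimated agents nor a known bound on their speed.

Its cost, however, grows with the network. Each agent stores and transmits an estimate of every agent within $k$ hops, including those irrelevant to its task, and their number can be exponential in $k$. Link errors also accumulate: on a path, a bias $\eta$ produces an estimation error $k^2\eta$ (Section VI). Scalability is named as future work in [6]. This raises the question of which costs belong to that design and which belong to the estimation problem.

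Work on limited communication does not answer this question. Data-rate theorems [8] and one-bit consensus [9] use sampled communication and known dynamics. No fixed sampling rate can guarantee an error bound for agents of arbitrary speed. Event-based prescribed performance schemes [10] address how often agents transmit, rather than how many independent states can share a link. Nor can a differential equation simply execute a digital protocol, because a continuous device cannot always reach a discrete decision in bounded time [11].

All results below concern fixed, connected, undirected and delay-free networks. The contributions are the following.

- **Messages and noise.** In contrast to [6], [7], one scalar in $[-1,1]$ per directed link suffices (Theorem 2). The error bounds hold for all locally Lipschitz trajectories and all locally Lipschitz noise of amplitude at most $1/256$, provided the initial errors are within three quarters of the bounds. The noise margin does not depend on the network, the hop count or the accuracy.
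- **Memory.** An agent that estimates $d_i$ components needs at least $d_i$ states (Theorem 1, for constant bounds). An additional number proportional to its degree and its own dimension is enough, however much traffic it relays.
- **Bandwidth.** For constant bounds, the ratio of total slew rate to noise margin is bounded below by the duration of a finite bit-delivery problem (Theorem 1). Up to a design speed, the observer attains this limit within the factors in Corollary 1. For $k$-hop estimation on bounded-degree graphs, a variant with two scalars has order-optimal noise-free slew rate at every speed, without knowing the speed (Theorem 3).
- **Control.** The observer suffices to enforce smooth concave STL tasks on fully actuated agents, when the tasks are jointly feasible with a margin in a bounded region (Theorem 4).

The central idea is to run a packet schedule on a clock that the agents' own motion drives forward. A barrier keeps neighboring clocks together, using the same noisy scalar that carries the data.

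Several ingredients are classical. Advancing a clock that lags its neighbor is Lamport's rule [12]. Gated registers in differential equations appear in [13]. The two-bit code is that of incremental shaft encoders, and its use to contain undecided values follows [14]. The lower bounds adapt the Borsuk–Ulam argument of [15], the cut-and-paste argument for message spaces [16], and the piecewise linear coding of Lipschitz functions [17].

## II. Preliminaries and Problem Setting

**Notation:** We write $a_+=\max\{a,0\}$ and $\operatorname{sat}(a)=\max\{-1,\min\{a,1\}\}$. For $z>0$, the barrier function is $\beta(z)=(1/z-1)_+$. The Euclidean norm is $\|\cdot\|$. Derivatives of Lipschitz functions are understood almost everywhere.

### A. Multi-agent systems

Consider agents $\mathcal V=\{1,\dots,N\}$, each measuring its own state $x_i\in\mathbb R^{n_i}$. No model is used before Section V. A *motion* is any locally Lipschitz map $t\mapsto\boldsymbol x(t)=(x_1(t),\dots,x_N(t))$ on $\mathbb R_{\ge0}$.

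Denote the scalar components of $\boldsymbol x$ by $\xi_1,\dots,\xi_S$, and the agent owning $\xi_s$ by $o(s)$. Agent $i$ must estimate a set $\mathcal S_i$ of components owned by others, called its *demand*. Let $d_i=|\mathcal S_i|$ and $d_{\max}=\max_i d_i\ge1$. Under the *$k$-hop demand*, $\mathcal S_i$ contains all components of the other agents within $k$ hops.

**Assumption 1.** The communication graph $\mathcal G_C$ is fixed, connected and undirected, and its links have no delay. The graph and the demands are known at the design stage.

Let $\mathcal N_i$ be the set of neighbors of $i$, with $\Delta_i=|\mathcal N_i|$ and $\Delta=\max_i\Delta_i$. Let $D_{ij}$ be the graph distance and $\bar D$ the diameter.

Each component has a performance function $\delta_s:\mathbb R_{\ge0}\to\mathbb R_{>0}$ of class $\mathcal C^1$. The requirement is

$$|\hat\xi^i_s(t)-\xi_s(t)|<\delta_s(t),\qquad t\ge0,\quad i\in\mathcal V,\quad s\in\mathcal S_i.\tag{1}$$

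A motion has *speed at most $v$* if every $\xi_s/\delta_s$ is $v$-Lipschitz.

### B. Observers and their resources

**Definition 1.** An *observer* with message dimension $m$ is a system

$$\begin{aligned}\dot\zeta_i&=F_i\big(t,\zeta_i,x_i,(\tilde y_{ji})_{j\in\mathcal N_i}\big),& \hat\xi^i&=E_i(t,\zeta_i,x_i),\\ y_{ij}&=H_{ij}(t,\zeta_i,x_i)\in\mathbb R^m,& \tilde y_{ij}&=y_{ij}+\eta_{ij}(t).\end{aligned}\tag{2}$$

All maps are locally Lipschitz, and $F_i$ is defined on an open set. The initial state may depend on $\boldsymbol x(0)$. The *order* of agent $i$ is $\dim\zeta_i$.

A *noise of level $\bar\eta$* is a family of locally Lipschitz signals $\eta_{ij}$ whose components are bounded in modulus by $\bar\eta$. Its rate of change is not restricted. An observer is *valid* for a motion and a noise if its solution exists for all $t\ge0$ and satisfies (1).

The *slew rate* is at most $V$ if every component of every $y_{ij}$ is $V$-Lipschitz. We call $mV/\bar\eta$ the *bandwidth*. It is unchanged by rescaling the messages.

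**Remark 1.** The open domain in Definition 1 allows funnel singularities. The class includes the PPSO in the form that does not relay measurements [6, Remark 3]. Noise and continuity rule out compression by interleaving digits.

### C. Packet schedules

Suppose that the owner of each component holds one bit for it. In each synchronous round, every directed link carries one bit, which may be any function of what its sender knows. Let $T^*$ be the least number of rounds in which a deterministic protocol lets every agent $i$ learn the bits of all $s\in\mathcal S_i$.

The construction uses only protocols that forward packets unchanged.

**Definition 2.** A *schedule* has $L$ rounds and one packet per component. Agent $i$ has $Q_i$ initially empty buffers. In each round, every directed link carries at most one packet, which the sender either owns or holds in a buffer at the start of the round. At the end of the round, the receiver overwrites a designated buffer with it, using distinct buffers for distinct links. Every $i$ receives every $s\in\mathcal S_i$ in some round, and one such round is fixed as the *delivery round*.

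We use two published results.

- **[18]** Packets with prescribed simple paths of length at most $D$, with at most $C$ paths on each link, can be routed in $O(C+D)$ rounds with $O(1)$ packets queued per link. Packets not yet injected, or already delivered, do not occupy queues.
- **[19]** Consider $S'\ge2$ unit-size source–destination sessions in an undirected unit-capacity network. The optimal completion time with routing is $O(\log^2S')$ times the optimal completion time with arbitrary coding.

**Lemma 1.** Under Assumption 1:

1. $T^*\ge d_i/\Delta_i$ and $T^*\ge D_{i,o(s)}$ for all $i$ and $s\in\mathcal S_i$.
2. The $k$-hop demand has a schedule with $Q_i=d_i$ and $L\le3d_{\max}\le3\Delta T^*$.
3. If each component is demanded by at most $\omega$ agents, there is a schedule with $Q_i\le c_0\Delta_i$ and $L\le c_0\,\omega\log^2(2S)\,T^*$, where $c_0$ is an absolute constant.

*Proof:* 1) Agent $i$ receives $\Delta_i$ bits per round, and information travels one hop per round.

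2) We may assume $k\le\bar D$, so that $k\le d_{\max}$. Also $n_i\le d_{\max}$, because a neighbor of $i$ demands $x_i$. Let $\operatorname{rk}_i(s)$ be the rank of $s$ when components are ordered lexicographically by $(D_{i,o(s)},s)$.

Each agent demanding $s$ selects a predecessor on a shortest path from $o(s)$. Agent $i$ sends $s$ to the agents that selected it in round $D_{i,o(s)}+\operatorname{rk}_i(s)$. These rounds are distinct for distinct $s$ and do not exceed $k+n_i+d_i\le3d_{\max}$. If $j$ is the predecessor of $i$, every component preceding $s$ at $j$ also precedes it at $i$. Thus $\operatorname{rk}_j(s)\le\operatorname{rk}_i(s)$, and $i$ receives $s$ before it must send it.

3) Split the demands into $\omega$ groups, each with at most one destination per component. Each group can be served in $T^*$ rounds. By [19], it has paths with $C+D=O(\log^2(2S)T^*)$. Apply [18] to the union of these paths. ∎

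### D. Problem statement

**Problem 1.** Under Assumption 1, determine the message dimension, the orders and the bandwidth needed to guarantee (1) in the presence of link noise.

Section III gives lower bounds, and Section IV constructs the observer. Section V uses it for STL control. Section VI compares it with the PPSO on an example, and Section VII concludes.

## III. Limits of Prescribed Performance Estimation

In this section the $\delta_s$ are constant. We use the Borsuk–Ulam theorem in the following form: a continuous map from the boundary of $[-1,1]^d$ to $\mathbb R^{d'}$, with $d'<d$, takes the same value at some pair $\pm a$.

**Theorem 1.** Let Assumption 1 hold, let the $\delta_s$ be constant, and let $v,\bar\eta>0$. Suppose that an observer is valid for all motions from $\boldsymbol x(0)=0$ with speed at most $v$ and all noises of level $\bar\eta$. Then:

1. The order of agent $i$ is at least $d_i$.
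2. If the slew rate is at most $V$ in all these runs, then $mV/\bar\eta\ge vT^*/3$.
3. If the slew rate is at most $V$ in the noise-free runs, then $mV/\bar\eta\ge vd_i/(8\Delta_i)$ for every $i$.

*Proof:* **Step A (order):** For $a$ on the boundary of $[-1,1]^{d_i}$, let $\xi_s(t)=\delta_sa_svt$ for $s\in\mathcal S_i$, and let all other components vanish. Without noise, $\zeta_i(1/v)$ depends continuously on $a$. If $\dim\zeta_i<d_i$, this state is the same for some pair $\pm a$. For an index with $|a_s|=1$, one estimate is then at distance less than $\delta_s$ from both $\delta_s$ and $-\delta_s$. This is impossible.

**Step B (coding a Lipschitz signal):** We may assume $V>0$. Given a scalar signal $y$ and a step $\tau$, define a continuous signal $y^\sharp$ with $y^\sharp(0)=y(0)$. On $[n\tau,(n+1)\tau]$, its slope is $V$ if $y(n\tau)\ge y^\sharp(n\tau)$, and $-V$ otherwise.

Suppose $y$ is $V$-Lipschitz. A difference $y-y^\sharp$ that starts a step nonnegative cannot increase during it, and it decreases by at most $2V\tau$. The negative case is symmetric. Hence

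$$|y-y^\sharp|\le2V\tau.\tag{3}$$

The first slope is always $V$. Given $y(0)$, at most $1/(v\tau)$ bits therefore describe $y^\sharp$ on $[0,1/v]$.

**Step C (statement 2):** Set $\tau=\bar\eta/(3V)$. Given one bit per component, use the motion $\xi_s(t)=\pm\delta_svt$, with the sign given by the bit. Each agent simulates its part of (2) with $\tilde y_{ji}=y^\sharp_{ji}$. At each positive multiple of $\tau$, it sends the $m$ slope bits on each outgoing link. The initial observer states do not depend on the input bits.

We check that this simulation is a run of the observer. Put $\eta=y^\sharp-y$, and let $[0,t_1)$ be the maximal interval on which the simulation exists with all components of $\eta$ below $\bar\eta$ in modulus. On each compact subinterval, $\eta$ extends to a noise of level $\bar\eta$. So the messages are $V$-Lipschitz, and $\eta$ is $2V$-Lipschitz and bounded by $2\bar\eta/3$, by (3).

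If $t_1<\infty$, extend $\eta$ continuously by a constant. The corresponding run is global, so the simulation has a limit inside its domain at $t_1$ and continues. Hence $t_1=\infty$.

By (1), the sign of $\hat\xi^i_s(1/v)$ is the bit of $s$. The simulation is thus a protocol with at most $m/(v\tau)$ one-bit rounds, and $T^*\le3mV/(\bar\eta v)$.

**Step D (statement 3):** Set $\tau=\bar\eta/(4V)$ and take the $2^{d_i}$ noise-free runs of Step A with $a\in\{-1,1\}^{d_i}$. Code the messages entering and leaving agent $i$ on $[0,1/v]$. This takes at most $8m\Delta_iV/(\bar\eta v)$ bits.

If this number is less than $d_i$, two runs have the same code. By (3), their messages on these links differ by at most $\bar\eta$. Let agent $i$ follow the first run and all other agents follow the second. Since $x_i=0$ in both, this is a run of the second motion with a noise of level $\bar\eta$. The estimates of $i$ must then satisfy (1) for both motions at time $1/v$, a contradiction. ∎

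The next result explains the large messages of the PPSO. With constant funnels and agents at rest, its only equilibrium consists of the exact estimates. Every observer with a similar property pays in dimension.

**Proposition 1.** Let the $\delta_s$ be constant and the observer time-invariant. Suppose that it has noise-free equilibria depending continuously on a constant $\boldsymbol x$, and that every noise-free equilibrium satisfies (1). If $e$ edges leave $\mathcal U\subset\mathcal V$, and $d$ components owned in $\mathcal U$ are demanded outside it, then $2me\ge d$.

*Proof:* Set these components to $\delta_sa_s$, with $a$ on the boundary of $[-1,1]^d$, and the others to zero. If $2me<d$, some pair $\pm a$ gives the same equilibrium messages across the cut. Combine the observer states in $\mathcal U$ for $-a$ with those outside $\mathcal U$ for $a$. The result is an equilibrium for $-a$. The outside estimates are then accurate for both $a$ and $-a$, which is impossible. ∎

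The observer below avoids this bound by transmitting states only modulo a multiple of $\delta_s$. The receiver's own estimate removes the ambiguity.

## IV. Decentralized State Observer

Fix a schedule and a design speed $\bar v\ge0$. Validity will not depend on $\bar v$.

### A. Observer design

Agent $i$ has the following states:

- a clock $\theta_i$;
- a tracker $\alpha_s$ for each component it owns;
- an output register $b_{ij}$ and a peak detector $p_{ij}$ for each neighbor $j$;
- two registers $(B_1,B_2)$ for each buffer;
- a scaled estimate $\hat\chi^i_s$ for each $s\in\mathcal S_i$.

Let $\chi_s=2\xi_s/\delta_s$. The output is $\hat\xi^i_s=\delta_s\hat\chi^i_s/2$. Initially, clocks and registers are zero, $p_{ij}=29$ and $\alpha_s=\chi_s(0)$.

**Trackers.** The tracker gives the owner a copy of $\chi_s$ whose derivative it knows:

$$\dot\alpha_s=\frac{\chi_s-\alpha_s}{1/4-|\chi_s-\alpha_s|}.\tag{4}$$

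**Messages.** Let $c(a)=\operatorname{dist}(a,60\mathbb Z)\in[0,30]$ be a triangular wave, and set

$$y_{ij}=c(\theta_i)+b_{ij}/2.\tag{5}$$

Registers will stay in $[-1,1]$. The signal actually transmitted is $(y_{ij}-15)/16\in[-1,1]$. We work in the units of (5), in which the noise level $1/256$ becomes $1/16$.

**Clocks.** Define

$$\Gamma(a)=\max\{a+3,\ 13+a/2,\ 11-21(a+4)\}.$$

Then $\Gamma\ge11$ everywhere, and $\Gamma\ge32$ on $(-\infty,-5]$. On $[-4,\infty)$, $\Gamma$ increases with slope at least $1/2$, and $\Gamma(21)=24$, $\Gamma(26)=29$.

For $\mu\in\mathbb Z$, let $Y_\mu(y)=y$ if $\mu$ is even and $Y_\mu(y)=30-y$ if $\mu$ is odd. Put

$$z^\mu_{ij}=\Gamma(\theta_i-30\mu)-Y_\mu(\tilde y_{ji}),\qquad z_{ij}=\min_{\mu\in\mathbb Z}z^\mu_{ij}.$$

Locally, only finitely many $\mu$ matter. The margin $z^\mu_{ij}$ shrinks when $j$ runs ahead of $i$ on the $\mu$-th ramp of the wave. The clock obeys

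$$\dot\theta_i=\Omega_i:=\max\Big\{1920L\bar v,\ \ 960L\max_{o(s)=i}|\dot\alpha_s|,\ \ \max_{j\in\mathcal N_i}\beta(z_{ij})\Big\}.\tag{6}$$

**Slots and windows.** Slot $n$ is the clock interval $[60n,60n+60]$. A *frame* consists of $2L$ slots and executes the schedule once. In frame $q\ge0$, round $r$ uses the two slots $n=2Lq+2(r-1)+\ell-1$, with $\ell\in\{1,2\}$. Each agent refers to its own clock.

Let $\kappa(a)=\frac{16}{25}(\min\{a,5-a\})_+$, which has integral $4$ and maximum $1.6$. A state $R$ is *driven to $R^\circ$ in the window $[a,a+5]$* if its derivative contains the term

$$\Omega_i\,\kappa(\theta_i-a)\,(R^\circ-R).\tag{7}$$

If $R^\circ$ is constant and no other term acts, a complete window multiplies $R-R^\circ$ by $e^{-4}$, however long it lasts in real time.

The derivative of $p_{ij}$ contains, at all times, the barrier term

$$\beta\big(16(p_{ij}-\tilde y_{ji})\big).\tag{8}$$

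Write $\hat b_{ji}=2(p_{ij}-30)$. In slot $n$, with indices $(q,r,\ell)$, agent $i$ performs three operations.

1. *Write, in $60n+[0,5]$.* Suppose that round $r$ sends packet $s$ from $i$ to $j$. If $i=o(s)$, drive $b_{ij}$ to $\operatorname{sat}(8\cos\alpha_s)$ for $\ell=1$ and to $\operatorname{sat}(8\sin\alpha_s)$ for $\ell=2$. Otherwise drive it to $\operatorname{sat}(2B_\ell)$, where $B$ is the buffer holding $s$ at the start of the round.
2. *Read, in $60n+[50,55]$.* If round $r$ sends a packet from $j$ into buffer $B$ of agent $i$, drive $B_\ell$ to $\operatorname{sat}(2\hat b_{ji})$.
3. *Reset and update, in $60n+[55,60]$.* Drive every $p_{ij}$ to $29$. If $\ell=2$ and $r$ is the delivery round of $s\in\mathcal S_i$, let $B$ be the receiving buffer and $\sigma=(\operatorname{sat}(2B_1),\operatorname{sat}(2B_2))$, and apply

$$\dot{\hat\chi}^i_s=\Omega_i\,\kappa(\theta_i-60n-55)\,\big(\sigma_2\cos\hat\chi^i_s-\sigma_1\sin\hat\chi^i_s\big).\tag{9}$$

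There are no other terms. Since $\kappa$ vanishes at the ends of its window, the system is locally Lipschitz on the open set

$$|\chi_s-\alpha_s|<1/4,\qquad z_{ij}>0,\qquad p_{ij}>\tilde y_{ji}.\tag{10}$$

It therefore has the form (2). All register targets lie in $[-1,1]$, so the registers do too. Consequently,

$$|Y_\mu(\tilde y_{ji})-c(\theta_j-30\mu)|\le9/16<1.\tag{11}$$

### B. Synchronization and transmission

The next two lemmas hold on the interval of existence of the solution, for any noise of the stated level.

**Lemma 2.** For all neighbors $i,j$:

1. $|\theta_i-\theta_j|<16$.
2. If $z^\mu_{ij}<1$, then $\theta_j>\theta_i+1$ and $\theta_i-30\mu>-4$.
3. If $\theta_i=\theta_j$, then $z_{ij}>1$. In particular, the initial state satisfies (10).

*Proof:* The clocks are continuous and nondecreasing, and they start at zero. We first show that, for both orderings of the pair and all $\mu$,

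$$\theta_j\ge30\mu\ \Longrightarrow\ \theta_i>30\mu-4,\tag{12}$$

$$\theta_i\ge30\mu-5\ \Longrightarrow\ \theta_j>30\mu-9.\tag{13}$$

Both are trivial for $\mu\le0$. Assume (12) for $\mu$. When $\theta_j$ reaches $30(\mu+1)$, the inequalities $z^\mu_{ij}>0$ and (11) give $\Gamma(\theta_i-30\mu)>29$. Since $\theta_i-30\mu>-4$, this forces $\theta_i-30\mu>26$. By monotonicity of $\theta_i$, (12) holds for $\mu+1$.

Likewise, when $\theta_i$ reaches $30(\mu-1)+25$, we have $\Gamma(\theta_j-30(\mu-1))>24$. The argument of $\Gamma$ exceeds $-4$ by (12), so it exceeds $21$. This proves (13).

Now write $a=\theta_i-30\mu$ and $u=\theta_j-30\mu$.

1) Choose $\mu$ with $u\in[0,30)$. Then $a>-4$ by (12), and $u<\Gamma(a)+1$ by (11). Hence $u-a<\max\{4,14-a/2\}<16$. The other direction is symmetric.

2) If $z^\mu_{ij}<1$, then $c(u)>\Gamma(a)-2$. Thus $\Gamma(a)<32$, so $a>-5$, and (13) gives $u>-9$. Since also $|u|\ge c(u)>9$, we get $u>9$. Then $a>-4$ by (12), and $u\ge c(u)>\Gamma(a)-2\ge a+1$.

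3) We have $\Gamma(a)\ge c(a)+2$ on each of $(-\infty,-5]$, $[-5,0]$ and $[0,\infty)$. Apply (11). ∎

Statement 2 says that the barrier acts only on an agent that is truly behind, and that advancing its clock relieves the barrier. Noise therefore cannot make agents push one another around a cycle.

**Lemma 3.** The term (8) vanishes during the reset windows of $i$. Whenever $i$ is in the read window of slot $n$, its neighbor $j$ has completed the write window of slot $n$. If $b$ is the value that this window left in $b_{ji}$, then $|\hat b_{ji}-b|\le1/4$.

*Proof:* By (7) and (8), $29\le p_{ij}\le31$. If (8) is nonzero, then $\tilde y_{ji}>29-1/16$, so $c(\theta_j)>28$. By Lemma 2, there is then an $n$ with

$$\theta_j\in60n+(28,32),\qquad\theta_i\in60n+(12,48).\tag{14}$$

This proves the first claim. Hence $p_{ij}\le29+2e^{-4}$ whenever $i$ starts a slot.

If $\theta_i\ge60n+50$, then $\theta_j$ has passed $60n+30$. At that moment $\theta_i\in60n+(14,46)$ and $p_{ij}>\tilde y_{ji}\ge30+b/2-1/16$. The detector does not decrease before the next reset.

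By (14), during slot $n$ of agent $i$ the detector increases only while $b_{ji}=b$ and $p_{ij}<\tilde y_{ji}+1/16\le30+b/2+1/8$. Thus $|p_{ij}-30-b/2|\le1/8$ throughout the read window. ∎

### C. Prescribed performance guarantee

**Theorem 2.** Let Assumption 1 hold. Fix any demands, any schedule for them, any positive $\mathcal C^1$ functions $\delta_s$ and any $\bar v\ge0$. The observer (4)–(9) transmits one scalar in $[-1,1]$ on each directed link, and agent $i$ has order

$$d_i+n_i+2Q_i+2\Delta_i+1.$$

Suppose that $|\hat\xi^i_s(0)-\xi_s(0)|\le\frac34\delta_s(0)$ for all $i$ and $s\in\mathcal S_i$. Then, for every motion and every noise of level $1/256$:

1. The solution is global and satisfies (1).
2. If the motion has speed at most $\bar v$, the slew rate is at most $360L\bar v$.
3. If the motion has any finite speed and the noise is globally Lipschitz, the slew rate is finite.

*Proof:* Step A establishes global existence. Step B shows that relaying does not degrade the packets, and Step C bounds the errors. Step D treats the design speed.

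**Step A (global existence):** Fix a bounded interval $[0,t_1]$. On it, let $v$ bound the speed and $\bar\eta_d$ bound the derivative of the noise. We work on the part of this interval where the solution exists.

By (4), $|\chi_s-\alpha_s|$ decreases whenever $|\dot\alpha_s|>2v$. Since it starts at zero, $|\dot\alpha_s|\le2v$, and the first margin in (10) stays away from zero. The first two entries in (6) are therefore at most $\Lambda:=1920L\max\{v,\bar v\}$.

By (5) and (7), $|\dot y_{ji}|\le3\Omega_j$. Lemma 2 and the slope of $\Gamma$ then give, with $c_1=3$,

$$z_{ij}<1\ \Longrightarrow\ \theta_j>\theta_i+1\quad\text{and}\quad\dot z_{ij}\ge\tfrac12\Omega_i-c_1(\Omega_j+\bar\eta_d).\tag{15}$$

Set $W=16c_1$ and $\bar\theta=\max_i\theta_i$, and define

$$Z=\min_{i,\ j\in\mathcal N_i}z_{ij}W^{\bar\theta-\theta_i},\qquad z^*=\min\Big\{\frac1{4\ln W},\ \frac1{16c_1(1+\Lambda+\bar\eta_d)}\Big\}.$$

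At almost every time, $\dot Z$ equals the derivative of a minimizing term. Suppose that $Z<z^*$, that $(i,j)$ is minimizing, and write $z=z_{ij}\le Z$. Minimality and (15) give $z_{jj'}\ge zW^{\theta_j-\theta_i}\ge Wz$ for all $j'\in\mathcal N_j$. Hence

$$\Omega_j\le\Lambda+\frac1{Wz},\qquad\Omega_i\ge\beta(z)\ge\frac1{2z}.$$

Since $\bar\theta$ is nondecreasing,

$$W^{\theta_i-\bar\theta}\dot Z\ \ge\ \big(\tfrac12-z\ln W\big)\Omega_i-c_1(\Omega_j+\bar\eta_d)\ \ge\ \frac1{16z}-c_1(\Lambda+\bar\eta_d)\ >\ 0.$$

As $Z(0)>1$, it follows that $Z\ge z^*$. Lemma 2 gives $\bar\theta-\theta_i\le16\bar D$. Thus $z_{ij}\ge z^*W^{-16\bar D}$, and all $\Omega_i$ and $\dot y_{ij}$ are bounded.

When $p_{ij}-\tilde y_{ji}<1/16$, the reset term is inactive by Lemma 3. The derivative of this margin is then at least $\beta(16(p_{ij}-\tilde y_{ji}))-|\dot{\tilde y}_{ji}|$, so it also stays away from zero.

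All states are therefore bounded, and the solution remains in a compact subset of (10). Hence it is global. The bound on $\dot y_{ij}$ depends on $t_1$ only through $v$ and $\bar\eta_d$, which proves statement 3.

**Step B (relaying):** Fix $s$ and let $o=o(s)$. By (6), $|\dot\alpha_s|\le\dot\theta_o/(960L)$. Thus $\alpha_s(t)=A(\theta_o(t))$ for a function $A$ with Lipschitz constant $1/(960L)$, which we extend to $[0,\infty)$ with the same constant.

Put $a_q=A(120Lq)$. Then $|a_{q+1}-a_q|\le1/8$, and $|\alpha_s-a_q|\le1/8$ while the owner is in frame $q$.

In frame $q$, call $\ell=1$ *decided* if $|\cos a_q|\ge1/4$, and call $\ell=2$ decided if $|\sin a_q|\ge1/4$. Let $\varsigma_\ell\in\{-1,1\}$ be the corresponding sign. We claim that, for decided $\ell$, every completed read of packet $s$ in this frame leaves

$$\varsigma_\ell B_\ell\ge3/4.\tag{16}$$

Use induction on the round. The sender's target equals $\varsigma_\ell$ throughout its write window. For the owner, this follows from $|\alpha_s-a_q|\le1/8$. For a relay, it follows from (16) for the earlier round in which the packet arrived.

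The write therefore leaves $\varsigma_\ell b\ge1-2e^{-4}>3/4$. By Lemma 3, $\varsigma_\ell\hat b\ge1/2$ throughout the receiver's read window. The receiver's target is again exactly $\varsigma_\ell$, which yields (16). For an undecided index, we use only $|B_\ell|\le1$.

**Step C (estimation error):** Consider the update (9) of an agent $i$ with $s\in\mathcal S_i$ in frame $q$. The vector $\sigma\in[-1,1]^2$ is constant during this window, and $\sigma_\ell=\varsigma_\ell$ for decided $\ell$.

If both indices are decided, $\sigma$ is the diagonal of the quadrant containing the angle $a_q$. Otherwise $a_q$ lies within $\arcsin(1/4)$ of a coordinate half-axis, and the component of $\sigma$ along that half-axis is $1$. In both cases $\|\sigma\|\ge1$, and $\sigma$ has an argument $\varphi$ with

$$|\varphi-a_q|\le\pi/4+\arcsin(1/4)<1.1.$$

We show by induction that

$$|\hat\chi^i_s-a_q|\le3/2\quad\text{while agent } i \text{ is in frame } q.\tag{17}$$

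It holds at $t=0$ by the initial condition. Suppose it holds at the start of frame $q$. The estimate is constant until the update, where $\varepsilon=\hat\chi^i_s-\varphi$ starts with $|\varepsilon|<2.6<\pi$ and obeys

$$\dot\varepsilon=-\Omega_i\,\kappa\,\|\sigma\|\sin\varepsilon.$$

The estimate moves monotonically toward $\varphi$, so (17) persists. The complete window multiplies $\tan(|\varepsilon|/2)$ by $e^{-4\|\sigma\|}$ and leaves $|\varepsilon|\le2e^{-4}\tan1.3<0.2$. Hence $|\hat\chi^i_s-a_{q+1}|<0.2+1.1+1/8<3/2$ at the end of the frame. This completes the induction.

The schedule carries $s$ from $o$ to $i$, so $D_{io}\le L$ and $|\theta_i-\theta_o|\le16L$. While $i$ is in frame $q$, we thus have $|\theta_o-120Lq|\le136L$, and so $|\alpha_s-a_q|<1/4$. With (10) and (17),

$$|\hat\chi^i_s-\chi_s|<\tfrac32+\tfrac14+\tfrac14=2.$$

Multiplying by $\delta_s/2$ gives (1).

**Step D (design speed):** If the speed is at most $\bar v$, the second entry in (6) never exceeds the first. Near any time at which all clocks agree, the third entry vanishes by statement 3 of Lemma 2. Hence $\theta_i(t)=1920L\bar vt$ for all $i$ and $t$. The transmitted signal has slew rate at most $3\cdot1920L\bar v/16=360L\bar v$. ∎

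**Corollary 1.** Let Assumption 1 hold, let the $\delta_s$ be constant, and set $\bar v=v>0$. Compare worst-case bandwidths over motions of speed at most $v$ and admissible noises. Among all valid observers (2), of any order, message dimension and noise level, the observer of Theorem 2 is optimal within a factor

1. $O(\Delta)$ for the $k$-hop demand, with orders $3d_i+n_i+2\Delta_i+1$;
2. $O(\omega\log^2(2S))$ if each component is demanded by at most $\omega$ agents, with orders $d_i+n_i+O(\Delta_i)$.

*Proof:* Its bandwidth is at most $256\cdot360\,Lv$. By Theorem 1, every competitor needs at least $T^*v/3$. Apply Lemma 1. ∎

**Remark 2.** Since $\omega\le N$, the order $d_i+n_i+O(\Delta_i)$ is attainable for every demand. Theorem 2 also allows $\delta_s(t)\to0$, in which case the errors converge to zero despite persistent noise. The speed of $\xi_s/\delta_s$, and with it the slew rate, may then grow without bound.

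### D. Removing the design speed

Above $\bar v$, the one-scalar observer remains valid, but the slew bound from Step A is exponential in the diameter. A second scalar removes this loss in noise-free operation.

Identify $\mathbb R^2$ with $\mathbb C$, delete the peak detectors, and replace the definitions of $y_{ij}$, $\hat b_{ji}$ and $z_{ij}$ by

$$y_{ij}=\frac{3+b_{ij}}4\,e^{\mathrm i\pi\theta_i/30},\qquad\hat b_{ji}=4|\tilde y_{ji}|-3,\qquad z_{ij}=4-\frac{30}\pi\operatorname{Arg}\big(\tilde y_{ji}e^{-\mathrm i\pi\theta_i/30}\big).\tag{18}$$

Here $\operatorname{Arg}$ is the principal argument on $\mathbb C\setminus(-\infty,0]$, and $y_{ij}$ is transmitted without rescaling.

**Theorem 3.** Under the hypotheses of Theorem 2, take $\bar v=0$ and use (18). The observer has $m=2$ and is valid for every motion and every noise of level $1/32$. Without noise, every motion of speed at most $v$ gives slew rate at most $1920Lv$. For constant $\delta_s$ and the $k$-hop schedule of Lemma 1, the noise-free bandwidth is therefore optimal within $O(\Delta)$, simultaneously for all $v>0$.

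*Proof:* The noise has modulus at most $\sqrt2/32$, and $|y_{ji}|\ge1/2$. Hence $|\hat b_{ji}-b_{ji}|<1/4$. Moreover, while $|\theta_i-\theta_j|\le5$,

$$|z_{ij}-4+\theta_j-\theta_i|\le\frac{30}\pi\arcsin\frac{\sqrt2}{16}<1.$$

Positivity of $z_{ij}$ and $z_{ji}$ thus keeps $|\theta_i-\theta_j|<5$. While $i$ reads in slot $n$, we have $\theta_j\in60n+(45,60)$, where $b_{ji}$ still holds the value written in that slot. This replaces Lemma 3.

Next, $|\dot y_{ji}|\le(\pi/30+0.8)\Omega_j\le\Omega_j$ and $|\tilde y_{ji}|>0.45$. It follows that $\dot z_{ij}\ge\Omega_i-22(\Omega_j+\sqrt2\,\bar\eta_d)$. Also, $z_{ij}<1$ implies $\theta_j>\theta_i+2$. So (15) holds with $c_1=32$, and Steps A–C prove validity.

Without noise, $z_{ij}=4-\theta_j+\theta_i$. Let $z=\min_{i,j}z_{ij}$ and $\Lambda=1920Lv$. If $\beta(z)>\Lambda$, a minimizing pair has $\Omega_i=\beta(z)\ge\Omega_j$, so $\dot z\ge0$. Since $\beta(z(0))=0$, all clock rates stay at most $\Lambda$. This gives the slew bound. Optimality follows from $L\le3d_{\max}$ and statement 3 of Theorem 1. ∎

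## V. Distributed Controller Design

Consider the agent class of [6],

$$\dot x_i=f_i(x_i)+g_i(x_i)u_i+w_i(\boldsymbol x,t).\tag{19}$$

Here $f_i$ and $g_i$ are locally Lipschitz, $g_ig_i^\top$ is positive definite, and $w_i$ is continuous and bounded. The controller does not know $f_i$ or $w_i$.

Let $\phi=\bigwedge_l\phi_l$, where each $\phi_l$ applies an always, eventually or eventually-always operator to a formula $\psi_l$ with robustness $\rho^{\psi_l}$. As in [5], choose a time window for each task and a function $\gamma_l$ that is nonnegative on that window. Then $\phi$ holds if

$$h_l(t,\boldsymbol x(t)):=\rho^{\psi_l}(\boldsymbol x(t))-\gamma_l(t)>0\quad\text{for all } l \text{ and } t.$$

**Assumption 2.** Each $\rho^{\psi_l}$ is concave and $\mathcal C^2$. Each $\gamma_l$ is $\mathcal C^1$ and bounded, with bounded derivative. There are $\epsilon,R>0$ such that:

- $\min_lh_l(0,\boldsymbol x(0))\ge2\epsilon$;
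- for each $t$, some $\boldsymbol x$ satisfies $\min_lh_l(t,\boldsymbol x)\ge2\epsilon$;
- $\min_lh_l(t,\boldsymbol x)\ge0$ implies $\|\boldsymbol x\|\le R$.

Agent $i$ knows the tasks in which it appears and demands the other components that occur in them. Let $\hat{\boldsymbol x}^i$ collect $x_i$ and these estimates. With $P=\frac12\sum_l(2\epsilon-h_l)_+^2$, we combine a standard penalty gradient flow with a local funnel:

$$\dot r_i=-K\nabla_{x_i}P(t,\hat{\boldsymbol x}^i),\quad r_i(0)=x_i(0),\qquad u_i=-\frac{g_i(x_i)^\top(x_i-r_i)}{\delta^2-\|x_i-r_i\|^2}.\tag{20}$$

**Theorem 4.** Under Assumptions 1 and 2, there are $\delta^*,K^*>0$ with the following property. Let $0<\delta\le\delta^*$ and $K\ge K^*$, and use the observer of Theorem 2, initialized as there, with $\delta_s\equiv\delta$. For every noise of level $1/256$, every maximal solution of the closed loop is global, has bounded inputs and satisfies $\phi$.

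*Proof:* On each compact part of the interval of existence, $\boldsymbol x$ extends to a motion. So (1) holds, and also $\|x_i-r_i\|<\delta$.

While $P(t,\boldsymbol r)\le\epsilon^2/2$, we have $h_l(t,\boldsymbol r)\ge\epsilon$ and $\|\boldsymbol r\|\le R$. For $\delta\le1$, there is then a constant $C$, independent of $K$ and $\delta$, such that

$$\|\dot{\boldsymbol r}/K+\nabla P(t,\boldsymbol r)\|\le C\delta,\qquad|\partial_tP(t,\boldsymbol r)|\le C,\qquad h_l(t,\boldsymbol x)\ge\epsilon-C\delta.$$

The function $P(t,\cdot)$ is convex and vanishes somewhere in the ball of radius $R$. Hence $\|\nabla P\|\ge G:=\epsilon^2/(4R)$ on the level $P=\epsilon^2/2$. If $C\delta\le\min\{G,\epsilon\}/2$ and $K>2C/G^2$, then $\dot P\le C-KG^2/2<0$ on that level. Since $P$ starts at zero, it never exceeds the level, and $h_l(t,\boldsymbol x)\ge\epsilon/2$.

In particular, $\boldsymbol x$ and $\dot{\boldsymbol r}$ are bounded. For $e_i=x_i-r_i$ and some $C_1,C_2>0$,

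$$\tfrac12\tfrac{d}{dt}\|e_i\|^2\le C_1\|e_i\|-\frac{C_2\|e_i\|^2}{\delta^2-\|e_i\|^2}.$$

So $\|e_i\|$ stays away from $\delta$, and $u_i$ and $\dot x_i$ are bounded.

If the interval of existence were finite, $\boldsymbol x$ would extend to a motion beyond it. By Theorem 2, the observer state would then remain in a compact subset of its domain. The closed-loop solution could be continued, a contradiction. ∎

**Remark 3.** Theorem 4 places no condition on the task dependency graph. It does not cover the controller of [6], which is singular in the estimates. The cascade argument used there would need revisiting, because every agent's motion can advance the clocks.

## VI. Case Study

Consider a path of $N$ scalar agents, with $N$ even. Agent $i$ must estimate agent $N+1-i$ with constant accuracy $\delta$. The comparison below is analytical.

**Proposed observer.** Let every packet advance one hop per round toward its destination. Packets traveling in the same direction never meet, so $L=N-1$ and $Q_i\le2$. Lemma 1 gives $T^*=N-1$. By Theorem 2, one scalar per directed link and at most eleven states per agent suffice, for every $N$.

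**PPSO.** The demand requires $k=N-1$. Take the form in [6, Remark 3], with constant funnels. Each agent has $N-1$ states and sends $N-1$ scalars per link. Proposition 1, applied to the middle edge, shows that every observer with its equilibrium property needs $m\ge N/4$.

Now let the agents rest, and add a constant bias $\bar\eta$ to every received signal. The Lyapunov function in [6, Theorem 1] shows that the measured disagreements tend to zero. Let $e_p$ be the limiting error in the estimate of $x_1$ at distance $p$, with $e_0=0$. Then

$$e_k-e_{k-1}=\bar\eta,\qquad(e_p-e_{p-1})-(e_{p+1}-e_p)=2\bar\eta\quad(0<p<k).$$

Summing gives $e_k=k^2\bar\eta$, so validity requires $\bar\eta\le\delta/(N-1)^2$. The messages include the states themselves, so $V\ge\delta v$ at speed $v$.

| | Scalars per directed link | Order per agent | Bandwidth divided by $v$ |
|---|---|---|---|
| PPSO | $N-1$ | $N-1$ | $\ge(N-1)^3$ |
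| Theorem 2, $\bar v=v$ | $1$ | $\le11$ | $\le92160\,(N-1)$ |
| Any observer (2) | $\ge1$ | $\ge1$ | $\ge(N-1)/3$ |

The constants have not been optimized. These bounds guarantee a bandwidth advantage only beyond about three hundred agents, while the gains in dimension and order appear much earlier.

## VII. Conclusions

On a fixed, connected, undirected and delay-free network, prescribed performance estimation needs only one bounded, noisy scalar per directed link. An agent's memory need not grow with the traffic that it relays. The cost that must grow is bandwidth. For constant error bounds and a given speed, its optimal value lies, up to absolute constants, between that speed times the coding time and that speed times the routing time of a finite delivery problem.

The construction uses an offline schedule and initial errors within three quarters of the bounds. It remains open whether one scalar can give order-optimal bandwidth at all speeds at once, as two scalars do for noise-free $k$-hop estimation on bounded-degree graphs. Directed and switching graphs are also left open.
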